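# EMBEDDINGS CANNOT REPLACE DEPTH: AN EXPONENTIAL HIERARCHY FOR EFFECTIVE GATE COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Effective gate complexity (EGC) counts the ReLU gates needed to reproduce a table of labels when each of two operands has an unrestricted learned embedding. We determine how much this count can grow when one hidden layer is removed. For every fixed $L\ge1$ and every large modulus $Q$, we construct a one-bit function of $a+b \bmod Q$ that needs only $O(\log\log Q)$ gates with $L+1$ hidden layers. With $L$ hidden layers, the product of the widths must be at least $(\log Q)^{1-o(1)}$, for arbitrary embeddings, real weights, and skip connections. The lower bound also holds for constant advantage under suitable distributions with uniform marginals, and for exact interpolation of a uniform training sample of constant density. It follows that, for each fixed $L\ge2$, moving an $m$-gate classifier from $L+1$ hidden layers to $L$ costs $2^{\Theta(m)}$ gates in the worst case over all vocabulary sizes. For $L=1$ the cost is unbounded, even at $m=13$. The construction also gives explicit Boolean functions of $r$ bits that need $O(\log r)$ gates with $L+1$ hidden layers and at least $r^{1/L-o(1)}$ gates with $L$.

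## 1 INTRODUCTION

A compression argument for generalization needs the target to have a short description in the chosen model. The recent paper [1] develops such an argument for tables indexed by two group elements. Its complexity measure, EGC, counts the ReLU responses needed in each layer to reproduce all predictions. Budgets that are large enough to fit the data and small enough to exclude bad fits form a *compression window*.

How much does this description depend on depth? Proposition H.1 of [1] gives a map that two responses can realize in different layers but not in the same layer. That example requires zero affine budget, and one unit of affine budget removes the gap. This leaves open whether depth changes EGC by more than a constant factor.

Depth separations for real inputs do not settle the question. An embedding table can apply any function to one operand at no cost in gates, and only the winning label has to be preserved. For example, a sawtooth in $a+b$ with any number of teeth needs only a constant number of gates once each embedding reduces its operand modulo the period. A lower bound for EGC must survive every such preprocessing.

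**Main Contributions.** We show that one layer can save exponentially many gates at every fixed depth. Theorem 3.1 gives a table $\chi(a+b)$ on $\mathbb Z_Q$ with $O(\log\log Q)$ gates in $L+1$ hidden layers. Any realization with at most $L$ nonlinear layers needs at least $(\log Q)^{1/L-o(1)}$ gates, whatever its affine budget. The target is one bit of information about the sum. The sum itself needs only four gates [1, Proposition C.1].

Theorem 4.1 shows that this gap is the largest possible for $L\ge2$, up to the constant in the exponent, and that no finite bound exists for $L=1$. Theorem 4.2 carries the lower bound over to uniformly sampled training sets. Hence the budget at which the interpolation window opens can also depend exponentially on one layer.

**Related Works.** Classical separations concern real inputs and compare one hidden layer with two [5], or widely different depths [13]. The closest result is Safran's hierarchy for all adjacent depths [11]. It gives a bounded Lipschitz target of width $O(d^4)$ whose $L_2$ approximation with one layer fewer needs width $\Omega(2^d/d)$ at fixed depth. In terms of the gate count $m$ of the deeper network, that bound is $2^{\Omega(m^{1/4})}$. We obtain the optimal $2^{\Omega(m)}$, for binary labels, against networks that may preprocess each half of the input arbitrarily. The constant in our exponent decreases with depth.

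Krishnan and Mossel [9] prove depth lower bounds for Boolean inputs with exact real outputs. Brunck et al. [2] show that two hidden layers can simulate every ReLU network on real inputs. To our knowledge, no exponential hierarchy across all adjacent depths was known for ReLU classifiers with learned embeddings or Boolean inputs. Our lower bounds are exponential in $m$ but sublinear in the input length. They therefore do not overcome the circuit-complexity barriers of [14].

We use several existing ideas. Comparison protocols come from Krajíček's real communication game [8], whose round complexity is studied in [3]. Vardi et al. [14] use communication complexity to bound the size of ReLU networks. Hiding an instance in a random digit is the round-elimination method of [10], which we use in the information-theoretic form of [12]. Our layers are additive couplings in the sense of [4]. The new ingredient is a random mask that one small ReLU layer removes, yet that makes exponentially many arbitrary comparisons no more useful than short messages.

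## 2 PROBLEM SETUP

Let $G$ be a set of size $Q$ with two distinguished labels $0,1$, and put $X=G\times G$. A *complete prediction map* is a function $B:X\to G$. Write $\sigma(t)=\max\{t,0\}$. Logarithms have base two.

### 2.1 Networks and Gate Counts

A function on $X$ is *input-affine* if it has the form $u(a)+v(b)$ for arbitrary real functions $u,v$. These are exactly the affine functions of the two one-hot vectors. A network outputs one logit per label and predicts the largest, with ties resolved by a fixed order.

Let $\kappa_L(B)$ be the least total number of hidden neurons in a fully connected ReLU network that has $L$ hidden layers and predicts $B$ on all of $X$. Hidden biases are allowed, and an output bias must be supplied by a constant gate. Thus $\kappa_1$ is the one-hidden-layer EGC of [1].

Our lower bounds cover the more general *expressions*

$$g_i=\sigma\Big(U_i+\sum_{j<i}A_{ij}g_j\Big)\in\mathbb R^{t_i},\qquad F=U_0+\sum_iC_ig_i, \tag{2.1}$$

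where all $U_i$ are input-affine and all matrices are arbitrary. An expression has *profile* $(w_1,\dots,w_L)$ if, after empty layers are deleted, it has at most $L$ layers and the $i$th has at most $w_i$ responses. The $w_i$ are positive integers.

Each multilayer EGC budget in [1] is witnessed by an expression (2.1). A lower bound on profiles therefore applies to every budget with at most $L$ nonzero nonlinear coordinates, in any architecture and at any affine rank.

### 2.2 Comparison Protocols

A *comparison* is a predicate $u(a)>v(b)$, with $u,v$ arbitrary. A $(w_1,\dots,w_T)$-*protocol* asks at most $w_i$ comparisons in round $i$, chosen using the answers from earlier rounds. Its output is a bit determined by all the answers.

**Lemma 2.1** (Layers give rounds). *For every expression with profile $(w_1,\dots,w_L)$, some $(w_1,\dots,w_L,1)$-protocol returns its prediction whenever that prediction is $0$ or $1$.*

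*Proof.* Once the activations of earlier layers are known, each preactivation in the next layer equals a known input-affine function. One comparison determines whether it is positive. After $L$ rounds, $F_1-F_0$ is a known input-affine function. A last comparison decides between the two labels under the tie rule. □

## 3 WHY EMBEDDINGS CANNOT REPLACE A LAYER

We state the hierarchy for finite $Q$ and then describe the construction.

**Theorem 3.1** (Depth hierarchy with learned embeddings). *There is an absolute constant $C$ with the following property. Let $L\ge1$ and $Q\ge16$, and put $k=\lceil\log\log Q\rceil$ and $\gamma=1/(8L+16)$. There is an explicit $\chi:\mathbb Z_Q\to\{0,1\}$ such that $B(a,b)=\chi(a+b)$ satisfies both statements below.*

*(i) A fully connected network with $L+1$ hidden layers, each of width at most $100(L+1)k$, realizes $B$.*

*(ii) Let $0<\varepsilon<1/2$, and let positive integers $w_1,\dots,w_L$ satisfy*

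$$w_1\cdots w_L\le\Big(\frac{\varepsilon^2}{CL^5k^3}\Big)^{L+3}\log Q. \tag{3.1}$$

*Then there is a distribution $\nu$ on $X$, with uniform marginals and all point masses at most $Q^{-1-\gamma}$, under which every $(w_1,\dots,w_L,1)$-protocol differs from $B$ with probability at least $1/2-\varepsilon$. The same holds for every expression with profile $(w_1,\dots,w_L)$.*

Let $W_L(Q)$ be the right side of (3.1) at $\varepsilon=1/4$. For fixed $L$, every exact realization with $L$ layers satisfies

$$w_1\cdots w_L>W_L(Q)=\Theta\Big(\frac{\log Q}{(\log\log Q)^{3L+9}}\Big). \tag{3.2}$$

The proof builds hard instances recursively. A smaller instance is placed at a random digit position in two long integer vectors. The higher digits agree and the lower digits are independent. A random mask $(h,\phi(h))$ is then added to one operand. The deeper network reads $h$ from the difference of the operands and subtracts $\phi(h)$ in one layer. Positive homogeneity lets it continue without knowing the digit position.

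The mask also makes the input distribution expand small sets. For any comparison, the two operands then rarely fall in the same short interval of the sorted order. The first round can thus be simulated by sending interval indices. These messages reveal almost nothing about a random digit, so the round can be eliminated. Appendices A–C give the full proof.

The deeper network needs nonlinear embeddings only to handle the modular sum. On binary expansions, a linear input map is enough.

**Corollary 3.2** (Boolean inputs). *Fix $L\ge1$. For all large $r$, there is an explicit function $\{0,1\}^r\to\{0,1\}$ computed by the sign of a ReLU network with $L+1$ hidden layers and $O(\log r)$ neurons. Every ReLU network with $L$ hidden layers whose sign computes it has product of widths $\Omega(r/(\log r)^{3L+9})$.*

## 4 THE COST OF REMOVING ONE LAYER

### 4.1 The Worst-Case Increase in Gates

Define

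$$\Phi_L(m)=\sup\{\kappa_L(B):\kappa_{L+1}(B)\le m\},$$

where the supremum runs over all finite $G$ and all complete prediction maps.

**Theorem 4.1** (Optimality of the hierarchy).

*(a) For each fixed $L\ge2$, there is $c_L>0$ such that $2^{c_Lm}\le\Phi_L(m)\le(L+1)2^m$ for all large $m$.*

*(b) $\Phi_1(13)=\infty$.*

The upper bound in (a) is the standard enumeration of activation patterns. For (b), we use the parity of four comparisons. A Ramsey argument, in the spirit of [6], finds a subtable on which every gate is orthogonal to this parity. Appendix D contains both proofs.

### 4.2 The Opening of the Compression Window

The distribution in Theorem 3.1 is not uniform. Its point masses are small enough, however, that a uniform sample detects the errors of all small shallow networks at once.

**Theorem 4.2** (Interpolation also needs the extra layer). *Fix $L\ge1$, and take $B$ and $\gamma$ from Theorem 3.1. Let $S$ be a uniform $n$-element subset of $X$, where $Q^{2-\gamma/2}\le n<Q^2$. For all large $Q$, with probability at least $1-e^{-Q}$, no expression with a profile satisfying $w_1\cdots w_L\le W_L(Q)$ agrees with $B$ on $S$.*

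For comparison, [1, Theorem H.3] gives the following bound at fixed depth and constant sampling density, for arbitrary fixed labels. With high probability, every interpolant whose budget coordinates are at most $m\le Q$ has held-out error $O(m\log Q/Q)$. With $L+1$ layers, the interpolation window for $B$ therefore contains a budget of size $O(\log\log Q)$. With $L$ layers, it contains no budget of size below $(\log Q)^{1/L-o(1)}$.

## 5 CONCLUSION

The effect of layer allocation observed in [1] can be exponential, and it persists with unlimited affine budget. Removing one layer costs $2^{\Theta(m)}$ gates in the worst case when a fixed number $L\ge2$ of hidden layers remain. When only one remains, the cost has no bound in terms of $m$. We do not prove such a separation for a full group law, or for constant error under the uniform distribution. The correct dependence of the exponent on $L$ also remains open.

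## A THE TARGET AND ITS INPUT DISTRIBUTIONS

Fix integers $T\ge2$ and $k\ge2$. Put

$$q=8T,\qquad d_t=1+t(k+1),\qquad d=d_T\le2Tk,\qquad Z=(k+1)q,\qquad H=Z^{d+2}.$$

Lipschitz constants refer to the maximum norm.

### A.1 The network

For $h=(h_0,\dots,h_k)\in\mathbb R^{k+1}$, $1\le j\le k$, and $0\le l<q$, define the ramp

$$\rho_{jl}(h)=\sigma(h_j-lh_0)-\sigma(h_j-(l+1)h_0).$$

For $1\le t\le T$, let $c_t(s)=(s,s^2,\dots,s^{d_{t-1}})$ and

$$\phi_t(h)=\sum_{j,l}\rho_{jl}(h)\,c_t(jq+l),\qquad \omega_t(h)=(h,\phi_t(h))\in\mathbb R^{d_t}.$$

Define $f_t:\mathbb R^{d_t}\to\mathbb R$ by

$$f_0(x)=x,\qquad f_t(h,x')=f_{t-1}\big(x'-\phi_t(h)\big). \tag{A.1}$$

The vector $x'-\phi_t(h)$ is linear in the responses $\sigma(h_j-lh_0)$, for $0\le l\le q$, and $\sigma(\pm x'_i)$. Hence $f_T$ is a bias-free fully connected network with $T$ hidden layers, each of width at most $k(q+1)+2d\le13Tk$.

Each ramp is $(2q+1)$-Lipschitz, and $jq+l<Z$. Since $1+kq(2q+1)Z^d\le H$, both $\omega_t$ and $(h,x')\mapsto x'-\phi_t(h)$ are $H$-Lipschitz. Thus $f_t$ is positively homogeneous and $H^t$-Lipschitz.

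### A.2 The distributions

Set

$$\Lambda=2^{k+1}qdH,\qquad M=\Lambda\,2^{kq}\,(3\cdot2^k\Lambda dH)^d.$$

Both $\log M$ and $T\log H$ are $O((Tk)^3)$. We can therefore fix an absolute integer $C_0$ such that $K=C_0(Tk)^3$ satisfies

$$2^K\ge4^kM,\qquad 2^K\ge2^{k+1}(T+1)qdH^T,\qquad K\ge2(d+1). \tag{A.2}$$

Given positive integers $J_1,\dots,J_T$, put

$$N_0=2^K,\qquad N_t=N_{t-1}^{J_t},\qquad \Omega_t=\{0,\dots,N_t-1\}^{d_t},\qquad U_t=\Big\lfloor\frac{N_t}{2^kqdH}\Big\rfloor\ge\frac{N_t}{\Lambda}.$$

We define laws $\mu_t$ of triples $(a,b,y)\in\Omega_t^2\times\{\pm1\}$. Under $\mu_0$, the inputs are independent and uniform, and $y$ is the sign of $a-b$, with a fair coin at equality. For $t\ge1$, make the following independent choices.

1. Draw $(a',b',y)\sim\mu_{t-1}$ and a uniform position $i\in\{1,\dots,J_t\}$.
2. Put $(A_i,B_i)=(a',b')$. For $j<i$, draw one uniform element $A_j=B_j$ of $\Omega_{t-1}$. For $j>i$, draw $A_j$ and $B_j$ independently and uniformly from $\Omega_{t-1}$.
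3. Draw $z$ uniformly from $\{0,\dots,N_t-1\}^{k+1}$.
4. Draw a uniform integer $h_0\in[U_t,2U_t)$. Given $h_0$, draw independent uniform integers $h_1,\dots,h_k\in[0,qh_0)$.

Let $\bar a=\sum_jN_{t-1}^{J_t-j}A_j$ and $\bar b=\sum_jN_{t-1}^{J_t-j}B_j$. The new triple has label $y$ and inputs

$$a=(z,\bar a)+\omega_t(h)\bmod N_t,\qquad b=(z,\bar b). \tag{A.3}$$

By induction, each of $(z,\bar a)$, $a$, and $b$ is uniform on $\Omega_t$. The label $y$ is a fair sign.

**Lemma A.1** (The network recovers the label). *With probability at least $1-(t+1)2^{1-k}$ under $\mu_t$,*

$$y\,f_t(a-b)>(T+1-t)H^T.$$

*Proof.* At $t=0$, the failure probability is at most $3(T+1)H^T/2^K\le2^{1-k}$.

For $t\ge1$, the entries of $\omega_t(h)$ are integers in $[0,2qU_tH]$. The vector $(z,\bar a)$ is uniform and independent of $h$. Reduction modulo $N_t$ in (A.3) therefore changes some coordinate with probability at most $2dqU_tH/N_t\le2^{1-k}$.

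Otherwise $a-b=(h,\bar a-\bar b+\phi_t(h))$, and

$$f_t(a-b)=f_{t-1}(\bar a-\bar b)=N_{t-1}^{J_t-i}f_{t-1}(a'-b'+e),\qquad\|e\|_\infty<1.$$

The perturbation $e$ changes $f_{t-1}$ by at most $H^T$, and the scale factor is at least one. Induction completes the proof. □

## B THE LOWER BOUND FOR COMPARISON PROTOCOLS

In the first two subsections, fix $t\ge1$. Write $N=N_t$ and $U=U_t$, and identify $\Omega_t$ with $\mathbb Z_N^{d_t}$.

### B.1 The mask expands small sets

Let $v_{jl}=(e_j,c_t(jq+l))\in\mathbb Z^{k+d_{t-1}}$, where $e_j$ is a standard basis vector of $\mathbb R^k$. Note that $k+d_{t-1}=d_t-1$.

**Lemma B.1.** *Any $d_t-1$ of the vectors $v_{jl}$ are linearly independent, provided that every index $j$ occurs among them.*

*Proof.* Let $(\beta,\lambda)$ be orthogonal to the chosen vectors, and put $p(s)=\lambda\cdot c_t(s)$. Then $p(jq+l)=-\beta_j$ for each chosen pair. If $j$ occurs $r_j$ times, Rolle's theorem gives $r_j-1$ zeros of $p'$ in $[jq,jq+q-1]$. These intervals are disjoint, so $p'$ has at least $\sum_j(r_j-1)=d_{t-1}$ zeros. Its degree is smaller than $d_{t-1}$. Hence $\lambda=0$, and then $\beta=0$. □

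Let $(\mathcal Tg)(x)=\mathbb E_h\,g(x+\omega_t(h))$. Norms below use the uniform probability measure.

**Lemma B.2** (Small-set expansion). *If $E\subseteq\Omega_t$ has density $\delta\le2^{-K}$, then $\|\mathcal T\mathbf 1_E\|_2\le2^{1-k}\sqrt\delta$.*

*Proof.* Given $h_0$, write $h_j=l_jh_0+s_j$, with $l_j$ and $s_j$ independent uniform integers in $[0,q)$ and $[0,h_0)$. The ramp $\rho_{jl}$ equals $h_0$, $s_j$, or $0$ according as $l<l_j$, $l=l_j$, or $l>l_j$. In particular,

$$\omega_t(h)=\Big(h_0,\ \sum_j\sum_l\rho_{jl}(h)v_{jl}\Big).$$

The $k$ inner sums are independent given $h_0$. Given also $l_j=l$, the $j$th is a fixed vector plus $s_jv_{jl}$.

Let $\tau(\xi_0,\xi)$ be the Fourier multiplier of $\mathcal T$ at $(\xi_0,\xi)\in\mathbb Z_N\times\mathbb Z_N^{d_t-1}$. Call $(j,l)$ *resonant* for $\xi$ if $\xi\cdot v_{jl}/N$ is within $2^k/U$ of an integer. Let $r_j$ count the resonant pairs with first index $j$.

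For a nonresonant pair, the geometric-sum bound shows that the character average over $s_j$ has modulus at most $U/(2^{k+1}h_0)\le2^{-k}$. Therefore

$$|\tau(\xi_0,\xi)|\le\prod_{j=1}^k\min\{1,\ r_j/q+2^{-k}\}. \tag{B.1}$$

If some $r_j=0$, this is at most $2^{-k}$. If $\sum_jr_j<d_t-1\le kq/4$, the arithmetic–geometric mean inequality bounds it by $(1/4+2^{-k})^k\le2^{-k}$.

Call $\xi$ *exceptional* if neither case applies. By Lemma B.1, its resonant vectors then include the rows of a nonsingular square integer matrix $V$. There are at most $2^{kq}$ choices of $V$. For each choice, resonance leaves at most $(3\cdot2^k\Lambda)^d$ values of $V\xi\bmod N$. By the Smith normal form, each value has at most $|\det V|\le(dH)^d$ preimages. So there are at most $M/\Lambda$ exceptional $\xi$.

For every fixed $\xi$, Parseval's identity in the first coordinate gives

$$\sum_{\xi_0}|\tau(\xi_0,\xi)|^2\le N\sum_{s}\Pr(h_0=s)^2=N/U\le\Lambda.$$

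Every Fourier coefficient of $\mathbf 1_E$ has modulus at most $\delta$, and their squared moduli sum to $\delta$. Separating the exceptional frequencies and using (A.2), we get

$$\|\mathcal T\mathbf 1_E\|_2^2\le4^{-k}\delta+M\delta^2\le2\cdot4^{-k}\delta.\qquad\square$$

### B.2 Replacing comparisons by messages

**Lemma B.3.** *For any $w$ comparisons on $\Omega_t^2$, there are messages $\alpha(a)$ and $\beta(b)$, each of $w(K+1)$ bits, from which all $w$ answers can be decoded with error probability at most $w2^{1-k}$ under $\mu_t$.*

*Proof.* Consider one comparison $u(a)>v(b)$. Sort two disjoint copies of $\Omega_t$ together, using $u$ on the first copy and $v$ on the second. Among equal values, put the first copy first. The comparison holds exactly when $a$ comes after $b$.

Cut this list into $2^{K+1}$ consecutive intervals of size $2^{-K}|\Omega_t|$. Each party sends the index of its interval. The answer is determined unless the indices agree.

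Let $E_s$ and $E'_s$ be the parts of interval $s$ in the two copies, with densities $\delta_s,\delta'_s\le2^{-K}$. Put $a^\circ=(z,\bar a)$. The pair $(a^\circ,b)$ has uniform marginals and is independent of $h$. Lemma B.2 and two applications of Cauchy–Schwarz bound the probability of equal indices by

$$\sum_s\mathbb E\big[(\mathcal T\mathbf 1_{E_s})(a^\circ)\,\mathbf 1_{E'_s}(b)\big]\le2^{1-k}\sum_s\sqrt{\delta_s\delta'_s}\le2^{1-k}.$$

Concatenate the messages for the $w$ comparisons and take a union bound. □

### B.3 Eliminating the rounds

**Proposition B.4.** *Let $0<\eta<1$. Suppose that $1\le w_i\le\eta2^{k-1}$ for all $i$, and that $J_t\ge w_{T+1-t}K/\eta^2$ for all $t$. Then every $(w_1,\dots,w_T)$-protocol guesses $y$ under $\mu_T$ with probability at most $1/2+3T\eta$.*

*Proof.* Let $p_t$ be the best success probability under $\mu_t$ of a $(w_{T+1-t},\dots,w_T)$-protocol. Then $p_0=1/2$. We show that $p_t\le p_{t-1}+3\eta$.

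Take an optimal protocol at level $t$, and put $w=w_{T+1-t}$. Replace its first round by the messages $\alpha,\beta$ of Lemma B.3. This loses at most $\eta$ in success probability.

Let $R=(i,z,A_1,\dots,A_{i-1})$. This variable is independent of $(a',b',y)$. Given $(R,a',b',y)$, the inputs $a$ and $b$ are independent. Their conditional laws depend only on $(R,a')$ and $(R,b')$, respectively.

The joint law of $(z,A_1,\dots,A_{J_t},h)$ does not depend on $i$, and $\alpha$ is a function of these variables. The chain rule for mutual information, measured in nats, gives

$$I(\alpha;a'\mid R)=\frac1{J_t}\sum_{j=1}^{J_t}I(\alpha;A_j\mid z,A_{<j})\le\frac{w(K+1)\ln2}{J_t}\le2\eta^2.$$

By Pinsker's and Jensen's inequalities, the laws of $\alpha$ given $(R,a')$ and given $R$ have expected total variation distance at most $\eta$. The same holds for $\beta$ and $b'$, since $B_{<i}=A_{<i}$.

Now simulate the protocol on an input $(a',b')$. Publicly sample $R$. Then publicly sample $\alpha$ and $\beta$ independently, each from its law given $R$. The first party samples $a$ from its law given $(R,a',\alpha)$. The second samples $b$ from its law given $(R,b',\beta)$. If a conditioning event has probability zero, the party uses a fixed input. Decode the first-round answers from $(\alpha,\beta)$, and run the remaining $t-1$ rounds on $(a,b)$.

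This experiment differs from the true one only in the conditional laws of the two messages. The laws of $(a,b,\alpha,\beta,y)$ in the two experiments are therefore within total variation distance $2\eta$. The simulation succeeds with probability at least $p_t-3\eta$.

Finally, fix all random seeds so that the success probability does not decrease. Now $\alpha$ and $\beta$ are constants, $a$ is a function of $a'$, and $b$ is a function of $b'$. Every remaining query is a comparison on $(a',b')$. Hence $p_{t-1}\ge p_t-3\eta$. □

## C TRANSFER TO MODULAR SUMS AND BOOLEAN INPUTS

### C.1 The table and its realization

*Proof of Theorem 3.1(i).* Take $T=L+1$ and $P=\lfloor Q^{1/(d+1)}\rfloor$. Let $\langle u\rangle\in[-1/2,1/2)$ be the representative of $u$ modulo one. For $\ell\in\mathbb Z^d$ and $c\in\mathbb Z_Q$, set

$$\xi_\ell=\sum_{j=1}^d\ell_jP^{j-1},\qquad s_\ell(c)=P\langle\xi_\ell c/Q\rangle.$$

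Write $f_T(x)=\Psi\big((\sigma(\ell\cdot x))_\ell\big)$, where $\ell$ runs over the first-layer weight vectors. These are integer vectors with $\|\ell\|_1\le q+1$. The linear map from their responses to $x'-\phi_T(h)$ has norm at most $2+2kqZ^d\le H$, so $\Psi$ is $H^T$-Lipschitz. Define

$$f^*(c)=\Psi\big((\sigma(s_\ell(c)))_\ell\big),\qquad\chi(c)=\mathbf 1\{f^*(c)>0\}.$$

This function depends only on $L$ and $Q$.

Fix $\ell$, and let $u_a\in[0,1)$ be the fractional part of $\xi_\ell a/Q$. Then $\sigma(s_\ell(a+b))=P\sigma(\langle u_a+u_b\rangle)$. The function $\sigma(\langle u\rangle)$ is affine on each of the four consecutive half-open intervals of length $1/2$ in $[0,2)$. Its linear interpolant on the grid $Q^{-1}\mathbb Z\cap[0,2)$ vanishes at zero and has at most six breakpoints. It is therefore a linear combination of seven ReLUs with input-affine preactivations.

So the first layer needs at most $91Tk$ gates, and the later layers keep their widths. Choose $\theta>0$ below every positive value of $f^*$. Assign logit $f^*-\theta$ to label $1$, logit $0$ to label $0$, and logit $-1$ to the other labels. This takes one additional constant gate. □

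### C.2 The hard distribution

*Proof of Theorem 3.1(ii).* Put $\eta=\varepsilon/(5T)$, $w_T=1$, and $C=1600C_0$. Since $T\le2L$, condition (3.1) implies

$$w_1\cdots w_T\le\big(\eta^2/(2K)\big)^{T+2}\log Q.$$

As $\log Q\le2^k$, each $w_i$ is at most $\eta2^{k-1}$. In particular, $2^{1-k}\le\eta$. The choices $J_t=\lceil w_{T+1-t}K/\eta^2\rceil$ give

$$2(d+1)\log N_T\le K^2(2K/\eta^2)^Tw_1\cdots w_T\le\log Q. \tag{C.1}$$

Increase $J_T$ as far as the inequality $2(d+1)\log N_T\le\log Q$ permits, and write $N=N_T$. Proposition B.4 still applies, and

$$P\ge N^2,\qquad N^{4(d+1)}>Q. \tag{C.2}$$

Define a homomorphism $\iota:\mathbb Z^d\to\mathbb Z_Q$ by $\iota(x)=\sum_ix_i\lfloor Q/P^i\rfloor$. The number $P^{j-1}\lfloor Q/P^i\rfloor/Q$ is within $P^{-2}$ of $P^{j-1-i}$. Modulo one, it is therefore within $2P^{-2}$ of $\mathbf 1\{i=j\}/P$. For $\|x\|_\infty<N$ and $\|\ell\|_1\le q+1$, it follows that

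$$\xi_\ell\,\iota(x)/Q\equiv(\ell\cdot x+e)/P\pmod1,\qquad|e|\le2(q+1)dN/P<1/2.$$

Here we used (A.2) and (C.2), which also give $|\ell\cdot x+e|<P/2$. Hence

$$|s_\ell(\iota(x))-\ell\cdot x|<1/2,\qquad|f^*(\iota(x))-f_T(x)|\le H^T. \tag{C.3}$$

Draw $(a,b,y)\sim\mu_T$ and an independent uniform $\zeta\in\mathbb Z_Q$. Let $\nu$ be the law of the pair

$$\big(\iota(a)+\zeta,\ -\iota(b)-\zeta\big).$$

Its sum is $\iota(a-b)$. Identify the labels $1,0$ with the signs $+1,-1$. By Lemma A.1 and (C.3), the value of $B$ on this pair equals $y$ except with probability $(T+1)\eta$.

For fixed $\zeta$, a protocol on the pair is a protocol on $(a,b)$. By Proposition B.4, it agrees with $B$ with probability at most

$$1/2+3T\eta+(T+1)\eta\le1/2+\varepsilon.$$

Lemma 2.1 gives the claim for expressions.

It remains to bound the point masses. Each coordinate of the pair is uniform and independent of the sum. By (C.3) with $\ell=e_1,\dots,e_d$, the sum determines $a-b$. It therefore determines the vector $h$ drawn at level $T$. Each value of $h$ has probability at most $U_T^{-(k+1)}$.

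Since $\Lambda^2\le M\le N$, we have $U_T\ge\sqrt N$. Also $d+1\le(T+1)(k+1)$. Now (C.2) yields

$$U_T^{k+1}\ge Q^{(k+1)/(8(d+1))}\ge Q^\gamma.$$

Every point mass of $\nu$ is thus at most $Q^{-1-\gamma}$. □

### C.3 Boolean inputs and uniform samples

*Proof of Corollary 3.2.* Use $T=L+1$ and $k=\lceil\log r\rceil$. Read $2d$ blocks of $\lfloor r/(2d)\rfloor$ bits as the coordinates of two integer vectors $a,b$. The target is $\mathbf 1\{f_T(a-b)>0\}$. Since $a-b$ is linear in the bits, Appendix A.1 gives the upper bound.

Suppose a network with $L$ hidden layers has product of widths at most $W_L(2^r)$. Take $\varepsilon=1/4$ and the initial choices of $J_t$ in Appendix C.2. By (C.1) with $\log Q=r$, the available bits represent every element of $\Omega_T^2$. Affine functions of the bits are input-affine in $(a,b)$. Lemma 2.1, Lemma A.1, and Proposition B.4 then give error at least $1/4$ under $\mu_T$. □

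*Proof of Theorem 4.2.* Consider all $(w_1,\dots,w_L,1)$-protocols with $w_1\cdots w_L\le W_L(Q)$. Each is a binary decision tree of depth at most $s=1+LW_L(Q)=o(\log Q)$. A comparison is determined by the ranks of $2Q$ numbers, so there are at most $(2Q)^{2Q}$ comparisons. These protocols therefore compute at most

$$\big(2(2Q)^{2Q}\big)^{2^s}=\exp\big(Q^{1+o(1)}\big)$$

tables.

By Theorem 3.1(ii) with $\varepsilon=1/4$, each such table differs from $B$ on at least $Q^{1+\gamma}/4$ pairs. The sample misses all of them with probability at most

$$\exp(-nQ^{\gamma-1}/4)\le\exp(-Q^{1+\gamma/2}/4).$$

Take a union bound over the tables and apply Lemma 2.1. □

## D THE WORST-CASE COST OF ONE LAYER

### D.1 At least two remaining layers

*Proof of Theorem 4.1(a).* For the lower bound, put $k=\lfloor m/(100(L+1)^2)\rfloor$ and $Q=2^{2^k}$. The table of Theorem 3.1 has $\kappa_{L+1}(B)\le m$. By (3.2),

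$$\kappa_L(B)\ge W_L(Q)^{1/L}=2^{k/L-O_L(\log k)}.$$

For the upper bound, order the $m$ neurons of a network layer by layer. For $\pi\in\{0,1\}^{i-1}$, let $\ell_\pi$ be the input-affine preactivation of neuron $i$ when the earlier activations are set to $\pi$. There are $2^m-1$ such strings. Choose $\theta>0$ below every positive value of these functions on $X$, and choose $\Gamma>0$ above all their values.

The new first layer computes $\sigma(\ell_\pi)$ and $\sigma(\ell_\pi-\theta)$. Their difference is $\theta\,\mathbf 1\{\ell_\pi>0\}$. Hence

$$D_\pi=\#\big\{j\le|\pi|:\pi_j\ne\mathbf 1\{\ell_{\pi_{<j}}>0\}\big\}$$

is affine in the first-layer responses. It vanishes exactly when $\pi$ is the true activation prefix.

The second layer computes $\sigma(\sigma(\ell_\pi)-\Gamma D_\pi)$. Summing over $|\pi|=i-1$ recovers the response of neuron $i$, so a linear readout recovers the logits. Further layers copy the nonnegative second-layer responses. The total is at most $(L+1)2^m$ gates. □

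### D.2 One remaining layer

*Proof of Theorem 4.1(b).* Let $G=\{1,\dots,N\}^4$, and let $B(a,b)$ be the parity of $s=\#\{i:a_i>b_i\}$. Eight first-layer gates compute

$$s=\sum_i\big[\sigma(a_i-b_i)-\sigma(a_i-b_i-1)\big].$$

Its parity is $\sigma(s)-2\sigma(s-1)+2\sigma(s-2)-2\sigma(s-3)$. With one constant gate, $\kappa_2(B)\le13$.

Fix $w$, and suppose that a one-hidden-layer network with $w$ gates realizes $B$. We derive a contradiction for large $N$.

A box in $\binom{[N]}2^4$ has sixteen ordered pairs $(a,b)$ of opposite corners, indexed by $\operatorname{sign}(a-b)$. Color the box by the activations of all gates on these pairs. The product Ramsey theorem [7] states that, for a fixed number of colors and large $N$, there are four-element sets $X_1,\dots,X_4$ with $\prod_i\binom{X_i}2$ monochromatic. Relabel each $X_i$ increasingly as $\{1,2,3,4\}$. On pairs from this subgrid that differ in every coordinate, the activation of each gate is then a function $\psi$ of $\operatorname{sign}(a-b)$.

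We claim that $\psi$ depends on at most one coordinate. Suppose it depends on both $i$ and $j$, with $i\ne j$. Choose sign vectors $\epsilon^1,\epsilon^3$ that differ only at $i$, and $\epsilon^2,\epsilon^4$ that differ only at $j$, such that

$$\psi(\epsilon^1)=\psi(\epsilon^2)=1,\qquad\psi(\epsilon^3)=\psi(\epsilon^4)=0.$$

Prescribe $\epsilon^1,\dots,\epsilon^4$ as the signs of $a-b$, $a'-b'$, $a-b'$, and $a'-b$. In each coordinate, this orients a four-cycle. Four distinct values realize the orientation unless it is cyclic, which happens only for the patterns $(+,+,-,-)$ and $(-,-,+,+)$. Neither occurs, because in every coordinate the first and third signs agree or the second and fourth do.

So such $a,a',b,b'$ exist. The preactivation $\ell$ of the gate then satisfies

$$\ell(a,b)+\ell(a',b')>0\ge\ell(a,b')+\ell(a',b).$$

This is impossible for an input-affine function, and the claim follows.

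For $\epsilon\in\{\pm1\}^4$, take

$$a=(2+\epsilon_1,\,2+\epsilon_2,\,2,\,2),\qquad b=(2,\,2,\,2-\epsilon_3,\,2-\epsilon_4).$$

On these sixteen pairs, each gate has the form $\psi(\epsilon_i)\,[u(\epsilon_1,\epsilon_2)+v(\epsilon_3,\epsilon_4)]$. Its multilinear degree is at most three. Therefore

$$\sum_\epsilon\epsilon_1\epsilon_2\epsilon_3\epsilon_4\,(F_1-F_0)(a,b)=0.$$

The label is $1$ exactly when $\epsilon_1\epsilon_2\epsilon_3\epsilon_4=-1$, so correct prediction makes every summand nonpositive. Whichever of the two labels loses ties must win strictly wherever it is correct. Some summands are thus negative, a contradiction. Hence $\kappa_1(B)\to\infty$ as $N\to\infty$. □
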